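# Estimation of nonlinear functionals of a Poisson intensity below the classical smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process with intensity $nS$ is observed on $[0,1]^d$, and $S$ lies in a Hölder ball of order $\beta$. We consider functionals whose derivative is bounded and $\gamma$-Hölder on $L_p$, $1\le p\le2$. We find the threshold for efficient estimation of all such functionals and, up to logarithms, the worst minimax rate. The threshold is below the classical one, $\gamma=d/(2\beta)$, exactly when $p<1+\gamma$. For $p=1$ the necessary and sufficient condition is $\gamma>d/(2\beta+2d)$, and for $\gamma>1/2$ only $\int S$ has to be bounded. We also determine the regular Carleman classes of functionals with Hilbert–Schmidt derivatives that can be estimated efficiently when $S$ is only bounded.

## 1. Introduction

The information bound for a differentiable functional of an unknown function goes back to Levit [16]. Whether it is attained depends on the smoothness of both the functional and the function.

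Let $X$ be a Poisson process on $D=[0,1]^d$ with intensity $nS(t)$, $n\to\infty$. The bound for the normalized quadratic risk in estimating $\Phi(S)$ is
$$\sigma^2(S)=\int\Phi'(S,t)^2S(t)\,dt,$$
see [11, Theorem 2.1]. For $1\le p\le2$, $1/p+1/p'=1$ and $0<\gamma\le1$, denote by $\mathcal F(p,\gamma)$ the set of Fréchet differentiable functionals on $L_p(D)$ such that, for all $S,S_1,S_2\in L_p(D)$,
$$\|\Phi'(S)\|_{p'}\le1,\qquad \|\Phi'(S_2)-\Phi'(S_1)\|_{p'}\le\|S_2-S_1\|_p^\gamma .\tag{1}$$
These classes increase with $p$. An example, up to a constant factor, is $\int_D\varphi((KS)(t))\,dt$, where $\varphi'$ is bounded and $\gamma$-Hölder and $K:L_p\to L_{1+\gamma}$ is a bounded operator. Convolution with a kernel from $L_{1+\gamma}$ gives $p=1$.

The following result was obtained by thinning $X$ and applying the method of [7].

**Theorem 1.1** (Khasminskii [11]). *Let $d=1$, let $S$ belong to a Hölder ball of order $\beta$, and let $\Phi\in\mathcal F(2,\gamma)$ with $\gamma>1/(2\beta)$. Then $\Phi(S)$ has an asymptotically normal and efficient estimate.*

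For white noise and the Hilbert norm, this threshold cannot be lowered [18]. Smoother functionals are treated in [9, 18], and general Banach norms in [13, 14]; see also [3]. For once differentiable functionals, the bounds of [13, 14] contain the error of a preliminary estimate to the power $1+\gamma$. On a Hölder ball this error has order $n^{-\beta/(2\beta+d)}$ in every $L_p$, $1\le p\le 2$. Such bounds therefore lead to $\gamma>d/(2\beta)$ whatever $p$ is.

We show that the true threshold depends on $p$. Put
$$\vartheta=\min\Big\{1,\ \frac{1+\gamma}{\gamma}\Big(1-\frac1p\Big)\Big\}.$$
Every functional in $\mathcal F(p,\gamma)$ has an efficient estimate on a Hölder ball if
$$\frac{2\beta\gamma}{d}>\max\{\vartheta,\ 1-2\gamma(1-\vartheta)\}\tag{2}$$
(Theorem 3.4). Under the opposite strict inequality, some functional in the class cannot be estimated at the rate $n^{-1/2}$ (Theorem 2.1).

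For $p\ge1+\gamma$, (2) is the classical condition. For $p=1$ it becomes
$$\gamma>\frac{d}{2(\beta+d)},$$
and it is then also necessary. Thus, for $d=1$, replacing $L_2$ by $L_1$ in Theorem 1.1 saves exactly one derivative of the intensity.

The proof rests on an extension of thinning. For quadratic risk, a part of $X$ can be exchanged for artificial observations of the wavelet coefficients of $S$. At high frequencies their errors have the usual variance but a much smaller moment of order $1+\gamma$, and this moment controls the bias.

Khasminskii also conjectured [11, Section 4] that for smoother functionals, estimates like those of [9, 18] remain efficient under weaker assumptions on $S$. We treat the extreme case, where no smoothness of $S$ is assumed. For $\mathcal F(1,\gamma)$ the exact condition is $\gamma>1/2$ (Theorems 2.1 and 3.5). For regular Carleman classes with Hilbert–Schmidt derivatives it is a strengthened Denjoy–Carleman condition (Theorem 3.6).

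## 2. Statement of the problem and preliminaries

### 2.1. Notation

Fix $L>1$. For $\beta>0$, let $\Sigma(\beta,L)$ be the set of nonnegative functions on $D$ whose Hölder norm of order $\beta$ is at most $L$. This norm dominates the supremum norm and equals $1$ for $S\equiv1$. Let $\Sigma(0,L)=\{S\ge0:\int S\le L\}$.

The law of the observation is $P_S$; it is absolutely continuous with respect to $P_1$. Constants $c,C>0$ do not depend on $n$ or $S$. Put
$$R_n(\Phi,\Sigma)=\inf_T\sup_{S\in\Sigma}\big(E_S(T-\Phi(S))^2\big)^{1/2}.$$
We call $T_n$ *efficient on* $\Sigma$ if
$$\sup_{S\in\Sigma}nE_S\Big(T_n-\Phi(S)-\int\Phi'(S,t)\Big[\frac{X(dt)}n-S(t)dt\Big]\Big)^2\to0.\tag{3}$$
Then $\sqrt n(T_n-\Phi(S))$ is asymptotically $\mathcal N(0,\sigma^2(S))$, and its second moment tends to $\sigma^2(S)$ uniformly on the classes considered here.

Write $\alpha=\beta/d$, $s=1+\gamma$ and
$$\kappa_1=\frac{\alpha s+\gamma(1-\vartheta)}{2\alpha+1},\qquad\kappa_2=\frac{\alpha s}{2\alpha+\vartheta},\qquad\kappa=\min(\kappa_1,\kappa_2).$$
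Condition (2) says that $\kappa>1/2$. The value $\beta=0$ is used only with $p=1$, and then we set $\kappa=\kappa_1=\gamma$.

Let $\psi_{ji}$, $j\ge0$, $i\le N_j\asymp2^{jd}$, be a sufficiently regular orthonormal wavelet basis of $L_2(D)$ [4], with $\int\psi_{ji}=0$ for $j\ge1$. We use three standard properties. First,
$$\Big\|\sum_ix_i\psi_{ji}\Big\|_a\le CN_j^{1/2-1/a}\|x\|_{\ell_a},\qquad1\le a\le\infty.\tag{4}$$
Second, the Hölder norm of this sum is at most $CN_j^{\alpha+1/2}\max|x_i|$. Third, for $S\in\Sigma(\beta,L)$ with $\beta>0$,
$$|\langle S,\psi_{ji}\rangle|\le\tau_j:=CN_j^{-\alpha-1/2}.\tag{5}$$

If $Z$ is Poisson with mean $\mu$ and $1\le a\le2$, then
$$E|Z-\mu|^a\le2\min(\mu,\mu^{a/2}),\qquad E|Z-\mu|^{2a}\le3(\mu+\mu^a).\tag{6}$$
This follows by Hölder's inequality from $E|Z-\mu|\le2\mu$ and the second and fourth central moments, $\mu$ and $\mu+3\mu^2$.

### 2.2. Lower bounds

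**Theorem 2.1.** *Let $\Sigma=\Sigma(\beta,L)$, where either $\beta>0$, or $\beta=0$ and $p=1$.*

(a) *For large $n$,*
$$\sup_{\Phi\in\mathcal F(p,\gamma)}R_n(\Phi,\Sigma)\ge c\big(n^{-1/2}+n^{-\kappa_1}+n^{-\kappa}(\log n)^{-3/2}\big).$$

(b) *If $\kappa<1/2$, then $\limsup\sqrt nR_n(\Phi,\Sigma)=\infty$ for some $\Phi\in\mathcal F(p,\gamma)$.*

(c) *If $\kappa=1/2$ and $\gamma\le1/2$, there is $\Phi\in\mathcal F(p,\gamma)$ such that all estimates satisfy*
$$\limsup_n\sup_{S\in\Sigma}\big[nE_S(T_n-\Phi(S))^2-\sigma^2(S)\big]>0.$$

As in [18], we attach signs to the points of a large packing. The usual bump functions are not available in $L_p$ when $p<s$ (cf. [2]), and we use projections onto convex sets instead.

**Proof.** The term $n^{-1/2}$ comes from $\Phi(S)=\int S$ and the intensities $1$ and $1+n^{-1/2}$.

*The packing.* On $\mathbb R^N$ use the norms $|g|_a=(N^{-1}\sum|g_i|^a)^{1/a}$ and the corresponding inner product. Put $q=2/\vartheta\in[2,\infty]$. We choose $N=N_j$ and a subspace $V\subset\mathbb R^N$ of dimension $l$ on which $|g|_q^2\le A|g|_2^2$, in one of two ways.

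I. Take $N\asymp n^{1/(2\alpha+1)}$, $V=\mathbb R^N$ and $A=N^{1-\vartheta}$.

II. If $0<\vartheta<1$, take $N\asymp n^{1/(2\alpha+\vartheta)}$, $l\asymp N^\vartheta$ and $A=C$. This is possible by [5]: for $2<q<\infty$, the inequality $|g|_q\le C_q|g|_2$ holds on some subspace of dimension at least $c_qN^{2/q}$.

In both cases $nN^{-2\alpha}\asymp l$. Consider the unit vectors $x=l^{-1/2}\sum\pm e_k$, where $e_k$ is an orthonormal basis of $V$. In case I, take the coordinate basis, so that $|x|_\infty=b:=1$. In case II, $|g|_\infty^2\le N^\vartheta|g|_q^2\le Cl|g|_2^2$ on $V$. By Hoeffding's inequality, at least half of the vectors $x$ then satisfy $|x|_\infty\le b:=C\sqrt{\log N}$.

The proportion of the vectors $x$ whose inner product with a given one exceeds $1/2$ is at most $e^{-l/8}$. Greedy selection thus gives a set $\Gamma\subset V$ of unit vectors with
$$|\Gamma|\ge\tfrac12e^{l/8},\qquad|x|_\infty\le b,\qquad(x,x')\le\tfrac12\quad(x\ne x').$$

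Put $h_g=N^{-1/2}\sum_ig_i\psi_{ji}$. Then $\|h_g\|_2=|g|_2$, and $\|h_g\|_a\le C|g|_a$ by (4). Let $r=c_0N^{-\alpha}/b$ and $S_x=1+rh_x$. For small $c_0$ we have $S_x\in\Sigma$ and $nr^2\le l/16$.

The likelihood ratio $\ell_x=dP_{S_x}/dP_1$ satisfies $E_1\ell_x^2=e^{nr^2}$. Averaging over random signs, we find $\epsilon_x=\pm1$ such that
$$E_1\Big(|\Gamma|^{-1}\sum_x\epsilon_x\ell_x\Big)^2\le e^{nr^2}/|\Gamma|\to0.\tag{7}$$

*The functional.* Let $K$ be the convex hull of $0$ and the points with $\epsilon_x=1$, and let
$$F(S)=\max_{g\in K}\Big\{\langle S,h_g\rangle-\frac r2|g|_2^2\Big\}.$$
The maximizer $g(S)$ is the projection onto $K$ of a linear function of $S$. Hence it is Lipschitz, and $F'(S)=h_{g(S)}$. For $g=g(S_2)-g(S_1)$, the variational inequality for projections gives
$$r|g|_2^2\le\langle S_2-S_1,h_g\rangle\le C\|S_2-S_1\|_p|g|_{p'}.$$
Let $s'=s/\gamma\ge2$. Since $p'\le s'/\vartheta$,
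$$|g|_{p'}^{s'}\le|g|_\infty^{s'-2}|g|_q^2\le(2b)^{s'-2}A|g|_2^2.$$
Combining these inequalities and using $s'-1=1/\gamma$, we get
$$\|F'(S_2)-F'(S_1)\|_{p'}\le Cb(A/r)^\gamma\|S_2-S_1\|_p^\gamma,\qquad\|F'(S)\|_{p'}\le Cb.$$
Therefore $\Phi_n=cb^{-1}(r/A)^\gamma F$ belongs to $\mathcal F(p,\gamma)$.

We have $F(S_x)=\frac r2(1-\operatorname{dist}(x,K)^2)$. This equals $r/2$ if $\epsilon_x=1$. If $\epsilon_x=-1$, then $(x,g)\le1/2$ on $K$, so $F(S_x)\le3r/8$. By (7), every rule for guessing $\epsilon_x$ has average error probability at least $1/4$ for large $n$. Consequently, for every $T$,
$$\max_{x\in\Gamma}\big(E_{S_x}(T-\Phi_n(S_x))^2\big)^{1/2}\ge cb^{-1}r^sA^{-\gamma}.\tag{8}$$
The right side is at least $cn^{-\kappa_1}$ in case I, and at least $cn^{-\kappa_2}(\log n)^{-3/2}$ in case II. Since $\kappa=\kappa_1$ when $\vartheta\in\{0,1\}$, this proves (a).

*A single functional.* Both $\Phi_n$ and $\Phi_n'$ vanish at functions whose coefficients of level $j$ are zero. Let $n_k$ increase rapidly, so that the corresponding levels are distinct. Then $\sum_k2^{-k}\Phi_{n_k}$ proves (b).

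In case (c) we have $\kappa_1=1/2$, and we use construction I. Each $\Phi_n'$ is Lipschitz, and $\sup_S\|\Phi_n'(S)\|_{p'}\le C(r/A)^\gamma\to0$. As $\gamma<1$, we can choose $n_k$ inductively with two properties:

- $\sup_S\|\Phi_{n_k}'(S)\|_{p'}\le2^{-k}$;
- the Hölder quotient of $\Phi'_{n_k}$ exceeds $2^{-k}$ only when $\|S_2-S_1\|_p\in I_k$, where the $I_k$ are disjoint compact intervals in $(0,\infty)$.

Then $\Phi=\frac12\sum_{k\ge1}\Phi_{n_k}\in\mathcal F(p,\gamma)$. On the $k$th packing $\sigma^2(S)\le C4^{-k}$, while (8) is at least $cn_k^{-1/2}$. □

## 3. Asymptotically efficient estimates

### 3.1. Replacement of the observation

**Lemma 3.1.** *Let the statistics $T_k$ be bounded in $L_2(P_1)$. There is a statistic $T$ such that*
$$E_S(T-G)^2\le\limsup_kE_S(T_k-G)^2$$
*for every integrable $S\ge0$ and every random variable $G$.*

**Proof.** By weak compactness and Mazur's theorem, suitable convex combinations of $T_k,T_{k+1},\dots$ converge $P_1$-almost surely to some $T$. They then converge $P_S$-almost surely. Apply Fatou's lemma and convexity. □

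Let $\beta>0$, $\Sigma=\Sigma(\beta,L)$, $\Phi\in\mathcal F(p,\gamma)$ and $m\le n/2$. Split $X$ by thinning into independent Poisson processes $X'$ and $X''$ with intensities $mS$ and $(n-m)S$. Put
$$G_S=\Phi(S)+\int\Phi'(S,t)\Big[\frac{X''(dt)}{n-m}-S(t)dt\Big].$$

The next lemma allows us to exchange $X'$ for other Poisson data, without any requirement that they can be simulated from $X'$. It is a statement about the "less noisy" order of information theory. That order is described through $\chi^2$-divergences in [17], and it is studied for pairs of Poisson channels in [12, 19]. Our proof is an interpolation in the manner of [6].

**Lemma 3.2.** *Let $Z=(Z_i)_{i\in I}$ be finitely many independent Poisson variables, independent of $X''$. Suppose that their means $\mu_i(S)=a_i+\langle S,f_i\rangle$ are positive on $\Sigma$ and that*
$$\sum_i\frac{\langle h,f_i\rangle^2}{\mu_i(S)}\le\frac mL\|h\|_2^2,\qquad S\in\Sigma,\ h\in L_2.\tag{9}$$
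*Then for every statistic $U(Z,X'')$ there is a statistic $T(X',X'')$ with*
$$\sup_{S\in\Sigma}E_S(T-G_S)^2\le\sup_{S\in\Sigma}E_S(U-G_S)^2.$$

**Proof.** Take a prior $\pi$ with finite support in $\Sigma$ and a real function $G$ on this support. Suppose that we observe a Poisson process with intensity $umS$, together with independent Poisson counts with means $v\mu_i(S)$. Denote posterior means by $[\,\cdot\,]$ and put $W(u,v)=E([G]^2)$. The Bayes risk for $G$ is $EG^2-W(u,v)$.

On the disjoint union of $D$ and $I$, let $\lambda_S$ equal $mS$ on $D$ and $\mu_i(S)$ at $i\in I$. Let $w$ equal $u$ on $D$ and $v$ on $I$. With $\ell_S=e^{-\int w\lambda_S}\prod_{a\le k}\lambda_S(y_a)$ and $0/0=0$,
$$W(u,v)=\sum_{k\ge0}\frac1{k!}\int\frac{(\sum_S\pi_SG(S)\ell_S)^2}{\sum_S\pi_S\ell_S}\prod_{a\le k}w(y_a)\,dy_a .$$
On $[0,1]^2$ the $k$th term and its first derivatives are $O(C^k/k!)$, so we may differentiate termwise.

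Differentiating the product of the $w(y_a)$ in $u$ adds one point $t\in D$. This contributes $E\int_D[G\lambda]^2/[\lambda]\,dt$. Differentiating the exponentials contributes $E\int_D([G]^2[\lambda]-2[G][G\lambda])\,dt$. The same calculation applies to $v$. With $\bar S=[S]$ and $h=[GS]-[G][S]$, we obtain
$$\partial_uW=mE\int\frac{h(t)^2}{\bar S(t)}dt,\qquad\partial_vW=E\sum_i\frac{\langle h,f_i\rangle^2}{\mu_i(\bar S)}.$$
Here $\bar S\in\Sigma$ by convexity, so $\bar S\le L$; also $h=0$ where $\bar S=0$. By (9), $\partial_uW\ge\partial_vW$, and hence $W(1,0)\ge W(0,1)$. Thus the Bayes risk based on $X'$ does not exceed the one based on $Z$.

Apply this conditionally on $X''$, with the posterior given $X''$ as the prior and with $G(S)=G_S$. It follows that for every finitely supported prior, the Bayes risk for $G_S$ based on $(X',X'')$ is at most $\rho=\sup_\Sigma E_S(U-G_S)^2$. We may assume $\rho<\infty$.

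Let $S_1=1,S_2,\dots$ be uniformly dense in $\Sigma$. The minimax theorem for finite parameter sets gives statistics $T_k$ with risk at most $\rho+1/k$ at $S_1,\dots,S_k$. Lemma 3.1, applied to the pair $(X',X'')$, gives $T$ with risk at most $\rho$ at every $S_k$.

Finally, let a sequence of these points converge uniformly to $S$. The likelihoods then converge pointwise, and the targets converge to $G_S$ in $P_1$-probability. Fatou's lemma gives the bound at $S$. □

### 3.2. Functional estimation for a smooth intensity

By (1), the remainder in the first order Taylor formula for $\Phi$ with increment $y$ is at most $\|y\|_p^s$. If the increment is a sum of independent terms, this bound can be applied to each term separately.

**Lemma 3.3.** *Let $\xi=\sum_i\xi_i$ be a finite sum with $\xi_i=\zeta_ie_i$, where $e_i\in L_p$ and the $\zeta_i$ are independent and centered, with finite fourth moments. For $\Phi\in\mathcal F(p,\gamma)$ and $S\in L_p$, put $\Psi(x)=\Phi(S+x)-\Phi(S)-\langle\Phi'(S),x\rangle$. Then*
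$$E\Psi(\xi)^2\le7E\Big(\sum_i\|\xi_i\|_p^s\Big)^2+4\sum_iE\zeta_i^2\;E\langle\Psi'(\xi),e_i\rangle^2.\tag{10}$$

**Proof.** Add the $\xi_i$ one at a time. The linear terms have mean zero, so $|E\Psi(\xi)|\le\sum E\|\xi_i\|_p^s$. By the Efron–Stein inequality,
$$\operatorname{Var}\Psi(\xi)\le\sum_iE(\Psi(\xi)-\Psi(\xi-\xi_i))^2\le2\sum_iE\|\xi_i\|_p^{2s}+2\sum_iE\zeta_i^2\,E\langle\Psi'(\xi-\xi_i),e_i\rangle^2.$$
It remains to use $|\langle\Psi'(\xi-\xi_i)-\Psi'(\xi),e_i\rangle|\le\|\xi_i\|_p^\gamma\|e_i\|_p$ and $E\|\xi_i\|_p^2\,E\|\xi_i\|_p^{2\gamma}\le E\|\xi_i\|_p^{2s}$. □

The estimate is obtained in three steps.

**Step 1.** Choose $J$ with $N_J\asymp m^{1/(2\alpha+\vartheta)}$, and put $\nu=m/(2L)$. For $j\le J$, introduce independent artificial Poisson variables $Z_{ji}$ and $Z^*_{ji}$, both with mean
$$\nu\tau_j\big(2\tau_j+\langle S,\psi_{ji}\rangle\big).$$
By (5), this mean lies in $[\nu\tau_j^2,3\nu\tau_j^2]$. Bessel's inequality shows that (9) holds for the two arrays together.

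**Step 2.** Let $\Pi$ be the orthogonal projection onto the levels $j\le J$. Put
$$\tilde S=\sum_{j\le J}\sum_i\Big(\frac{Z_{ji}}{\nu\tau_j}-2\tau_j\Big)\psi_{ji},$$
and define $\tilde S^*$ in the same way from $Z^*$. With $f=\Pi\Phi'(\tilde S^*)+(I-\Pi)\Phi'(\tilde S)$, let
$$U=\Phi(\tilde S)+\int f(t)\Big[\frac{X''(dt)}{n-m}-\tilde S(t)dt\Big].$$

**Step 3.** Let $T_n$ be the statistic that Lemma 3.2 associates with $U$. It depends only on the actual observations $X'$ and $X''$.

**Theorem 3.4.** *Let $\beta>0$ and $\Sigma=\Sigma(\beta,L)$. Then, for large $n$,*
$$\sup_{\Phi\in\mathcal F(p,\gamma)}R_n(\Phi,\Sigma)\le C\big(n^{-1/2}+n^{-\kappa}\log n\big),$$
*and the logarithm can be omitted if $\kappa_1<\kappa_2$. If (2) holds, then for every $\Phi\in\mathcal F(p,\gamma)$ the estimate $T_n$ with $m=n/\log n$ is efficient on $\Sigma$.*

**Proof.** Write $\tilde S=\Pi S+\xi$, where $\xi=\sum\zeta_{ji}\psi_{ji}$. The $\zeta_{ji}$ are independent and centered, with $E\zeta_{ji}^2\le C/m$. The function $y=S-\Pi S$ satisfies $\|y\|_\infty\le CN_J^{-\alpha}$, so $\|y\|_p^s\le Cm^{-\kappa}$.

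By the choice of $f$,
$$\langle f,S-\tilde S\rangle=\langle\Phi'(\tilde S),y\rangle-\langle\Phi'(\tilde S^*),\xi\rangle.$$
Moreover, $\Phi(\tilde S)+\langle\Phi'(\tilde S),y\rangle$ differs from $\Phi(S+\xi)$ by at most $\|y\|_p^s$. Hence
$$U-G_S=O(m^{-\kappa})+\Psi(\xi)+\langle\Phi'(S)-\Phi'(\tilde S^*),\xi\rangle+\int(f-\Phi'(S))\Big[\frac{X''(dt)}{n-m}-S\,dt\Big].\tag{11}$$

Put $\delta=E\min\{1,(\|\xi\|_p+\|y\|_p)^{2\gamma}\}$. By (1) and independence, the last two terms in (11) have second moments at most $C\delta/m$. By Bessel's inequality, the last sum in (10) has the same bound. We estimate $\Psi(\xi)$ and $\delta$ in two cases.

Let $\mu_j=mN_j^{-2\alpha-1}$. Then $EZ_{ji}\asymp\mu_j$, and $N_j\mu_j\ge c$ for $j\le J$.

*The case $p\ge s$.* Here $\vartheta=1$, so $\mu_j\ge c$ and $E\zeta_{ji}^4\le Cm^{-2}$. Thus $E\|\xi\|_2^4\le C(N_J/m)^2$. Since $|\Psi(\xi)|\le\|\xi\|_2^s$, we obtain $E\Psi(\xi)^2\le Cm^{-2\kappa}$ and $\delta\le Cm^{-c}$.

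*The case $p<s$.* Now $1-s/p=-\gamma(1-\vartheta)$. By (4),
$$\|\zeta_{ji}\psi_{ji}\|_p\le CN_j^{-\alpha-1/p}\mu_j^{-1}|Z_{ji}-EZ_{ji}|.$$
Let $Y_j=\sum_i\|\zeta_{ji}\psi_{ji}\|_p^s$. From (6),
$$EY_j\le Ca_j,\qquad\operatorname{Var}Y_j\le\frac{Ca_j^2}{N_j\min(1,\mu_j)}\le Ca_j^2,$$
where
$$a_j=N_j^{-\alpha s-\gamma(1-\vartheta)}\min(\mu_j^{-\gamma},\mu_j^{-s/2}).$$

While $\mu_j\ge1$, the quantity $a_j$ is proportional to $N_j^{s/2-\gamma(1-\vartheta)}$ and does not decrease. At $\mu_j\asymp1$ it has order $m^{-\kappa_1}$. After that it is proportional to $N_j^{\gamma\vartheta-\alpha(1-\gamma)}$, and $a_J\asymp m^{-\kappa_2}$. Therefore $\sum_{j\le J}a_j\le Cm^{-\kappa}\log m$. If $\kappa_1<\kappa_2$, the first of the two exponents of $N_j$ is positive and the second is negative, so the logarithm is not needed.

In both cases, (10), (11) and Lemma 3.2 now give
$$\sup_{S\in\Sigma}E_S(T_n-G_S)^2\le C\Big(m^{-2\kappa}\log^2m+m^{-1}\sup_\Sigma\delta\Big).\tag{12}$$
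Taking $m=n/2$ and using $\delta\le1$ proves the bound on $R_n$.

Assume now (2), and let $p<s$. By (4) and (6),
$$E\Big\|\sum_i\zeta_{ji}\psi_{ji}\Big\|_p\le CN_j^{-\alpha}\min(\mu_j^{-1/p'},\mu_j^{-1/2}).$$
If $\mu_j\ge1$, this is at most $Cm^{-\alpha/(2\alpha+1)}$. Otherwise $N_j>m^{1/(2\alpha+1)}$, and it is at most $CN_j^{1/p'-\alpha}$. The last exponent is negative, because $1/p'=\gamma\vartheta/s\le\vartheta/(2\gamma)<\alpha$. Thus $\delta\le Cm^{-c}$ in this case too.

For $m=n/\log n$, the right side of (12) is therefore $o(1/n)$. Finally, the stochastic integrals in $G_S$ and in (3) differ by a variable with second moment $\sigma^2(S)((n-m)^{-1}-n^{-1})=o(1/n)$. □

In particular, for $p=1$ the worst minimax risk has the exact order
$$n^{-1/2}+n^{-\frac{\beta+\gamma(\beta+d)}{2\beta+d}}.$$

### 3.3. Functional estimation for an integrable intensity

Hölder exponents above $1/2$ in total variation appear in the central limit theorem of Jourdain and Tse [10] for functionals of empirical measures. Our functionals are not defined at atomic measures, and we assume no continuity in a weaker topology.

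**Theorem 3.5.** *Let $\Phi\in\mathcal F(1,\gamma)$. Then $R_n(\Phi,\Sigma(0,L))\le Cn^{-\min(\gamma,1/2)}$. If $\gamma>1/2$, there is an estimate that is efficient on $\Sigma(0,L)$.*

**Proof.** Divide $D$ into dyadic cubes $\Delta_i$ of side $2^{-k}$. Let $e_i=\mathbf 1_{\Delta_i}/|\Delta_i|$, and let $S_k$ be obtained by averaging $S$ over each cube. The histogram $n^{-1}\sum X(\Delta_i)e_i$ equals $S_k+\xi$, where $\zeta_i=(X(\Delta_i)-EX(\Delta_i))/n$. By (6), uniformly in $k$,
$$\sum_iE\zeta_i^2\le\frac Ln,\qquad E\Big(\sum_i|\zeta_i|^s\Big)^2\le(2Ln^{-\gamma})^2+3n^{-2s}\big(nL+(nL)^s\big)\le Cn^{-2\gamma}.$$
Put $\eta=n^{-\min(\gamma,1/2)}$. Since $\|\Phi'\|_\infty\le1$, Lemma 3.3 gives
$$E(\Phi(B+\xi)-\Phi(B))^2\le C\eta^2\quad\text{for every }B\in L_1.\tag{13}$$

A difference quotient with step $t$ approximates $\langle\Phi',e_i\rangle$ within $t^\gamma$. Use (13) with $B=S_k$ and with $B=S_k+te_i$, where $t=\eta^{1/s}$. This gives
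$$E\langle\Phi'(S_k+\xi)-\Phi'(S_k),e_i\rangle^2\le C\eta^{2\gamma/s}.$$
Let $T_k=\Phi(S_k+\xi)$. A second application of Lemma 3.3 yields
$$E_S\big(T_k-\Phi(S_k)-\langle\Phi'(S_k),\xi\rangle\big)^2\le C\big(n^{-2\gamma}+n^{-1}\eta^{2\gamma/s}\big).\tag{14}$$

Let $k\to\infty$ with $n$ and $S$ fixed. Then $S_k\to S$ in $L_1$, and the averages of $\Phi'(S_k)$ over the cubes converge to $\Phi'(S)$ boundedly and almost everywhere. Hence $\langle\Phi'(S_k),\xi\rangle$ converges in $L_2(P_S)$ to the stochastic integral in (3).

Since $|T_k-\Phi(0)|\le X(D)/n$, Lemma 3.1 applies. It gives one statistic for which the expectation in (3) is bounded by the right side of (14) for all $S\in\Sigma(0,L)$. Both assertions follow. □

### 3.4. Infinitely differentiable functionals

We return to $L_2$ and, as in [9, 18], measure derivatives in the Hilbert–Schmidt norm. Let $M_k=w_1\cdots w_k$ and $M_0=1$. We assume that the sequence is *regular*: $w_k/k$ is nondecreasing and at least $1$.

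Denote by $\mathcal C(M)$ the set of infinitely differentiable functionals on $L_2(D)$ such that on each ball, for some $A\ge1$,
$$\|\Phi^{(k)}(S)\|_{HS}\le A^{k+1}M_k,\qquad k\ge0.$$
Let $\Sigma_\infty=\{S:0\le S\le L\}$.

**Theorem 3.6.** *If*
$$\sum_{\log n<k\le n}\frac{M_{k-1}}{M_k}\to\infty\qquad(n\to\infty),\tag{15}$$
*then every $\Phi\in\mathcal C(M)$ has an estimate that is efficient on $\Sigma_\infty$. Otherwise $\limsup\sqrt nR_n(\Phi,\Sigma_\infty)=\infty$ for some $\Phi\in\mathcal C(M)$.*

Condition (15) holds for the analytic class $w_k=k$ and for $w_k=k\log(k+2)$. It fails for every class that is not quasi-analytic.

**Proof.** *Sufficiency.* Put $K=\lfloor n^{1/12}\rfloor$. Since $w_k/k$ is monotone, the terms with $k\le K$ make up at least a fixed fraction of the sum (15). Also $w_k\le k^2$ for large $k$, since otherwise the sum with $n=\lceil e^k\rceil$ would be at most $1$.

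Take $A$ for the ball of radius $L$, and put $B=AL$. On $C^K[0,1]$ use the norm $|f|_*=\max_{k\le K}\|f^{(k)}\|_\infty/(B^kM_k)$. We first repeat an argument of Bang [1].

Let $|f|_*\le1$ and $f^{(k)}(0)=0$ for $k<K$. Say that $H_k$ holds at $t$ if $|f^{(j)}(t)|\le e^{j-k}B^jM_j$ for all $j\le k$. Then $H_K$ holds at $0$.

Suppose that $H_k$ holds at $t$. Let $g$ be the maximum of $e^{k-j}|f^{(j)}|/(B^jM_j)$ over $j\le k$ and over the interval $[t,t+(2eBw_k)^{-1}]\cap[0,1]$. The mean value theorem gives $g\le1+g/2$, so $H_{k-1}$ holds on this interval. For large $n$, the lengths $(2eBw_k)^{-1}$ with $\log n<k\le K$ add up to more than $1$. Hence $|f(1)|\le e/n$.

By the Hahn–Banach theorem, there is a functional $\mathcal Lf=\sum_{k<K}c_kf^{(k)}(0)$ such that
$$|f(1)-\mathcal Lf|\le en^{-1}|f|_*\quad\text{for all }f\in C^K[0,1].$$
By duality this also holds for Hilbert space valued $f$. Put
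$$Q(S)=\sum_{k<K}c_k\Phi^{(k)}(0)(S,\dots,S).$$
Then $Q^{(j)}(S)=\mathcal Lf_j$, where $f_j(t)=t^j\Phi^{(j)}(tS)$. For $j,k\le K$ and $S\in\Sigma_\infty$, Leibniz's rule gives
$$\|f_j^{(k)}(t)\|_{HS}\le A^{j+1}B^k\sum_{i\le j}\binom jiK^iM_{j+k-i}\le A^{j+1}B^kM_k(K+w_{2K})^j.$$
Since $w_{2K}\le4n^{1/6}$, for large $n$ and $j\le K$ we get
$$\|Q^{(j)}(S)-\Phi^{(j)}(S)\|_{HS}\le Cn^{j/5-1},\qquad\|Q^{(j)}(S)\|_{HS}\le Cn^{j/5}.$$

Let $T_n$ be the unbiased estimate of $Q(S)$: the kernel of degree $k$ is summed over ordered $k$-tuples of distinct points of $X$ and divided by $n^k$. By the chaos expansion of Poisson $U$-statistics [15], $T_n-Q(S)$ is a sum of orthogonal terms. The first is $\int Q'(S)[X(dt)/n-S\,dt]$, and the $j$th has second moment at most $(L/n)^j\|Q^{(j)}(S)\|_{HS}^2/j!$. The terms with $j\ge2$ contribute $O(n^{-6/5})$ in total, and (3) follows.

*Necessity.* Let $n$ run through a sequence along which the sum (15) is bounded, and put $r=\min(1,L-1)$. Set $a_k=c/\log n$ for $k\le\log n$ and $a_k=c/w_k$ for $\log n<k\le n$. For small $c$ we have $\sum a_k\le r/8$.

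We use a standard construction of cut-off functions [8, §1.3]. Let $\phi$ be the convolution of $\mathbf 1_{[r/2,\infty)}$, the uniform densities on $[-a_k,a_k]$ for $k\le n$, and the $\mathcal N(0,c/n)$ density. Then $\phi(r)-\phi(0)\to1$.

Place the first $n$ derivatives on the uniform densities, at a cost $1/a_k$ each. Place $l$ further derivatives on the normal density, at a cost $(n/c)^{l/2}\sqrt{l!}\le c^{-l}M_{n+l}/M_n$. Since $(\log n)^k\le4^kk!\,n^{1/4}$, we obtain
$$|\phi^{(k)}(x)|\le C^kn^{1/4}M_k,\qquad k\ge0.$$
For $|x|\le r/4$, only the normal tail beyond $r/8$ contributes. By the Cauchy–Schwarz inequality, the bound then gains a factor $e^{-2n}$ if $c$ is small.

Let $\rho_1,\dots,\rho_N$ be Rademacher functions, with $N=\lceil e^{2n}\rceil$, and put
$$\Phi_n(S)=n^{-1/4}\sum_{i\le N}\phi(\langle S,\rho_i\rangle).$$
At most $16\|S\|_2^2/r^2$ of the arguments exceed $r/4$ in absolute value. Hence $\Phi_n\in\mathcal C(M)$, with constants independent of $n$.

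The $\chi^2$-divergence of $N^{-1}\sum_iP_{1+r\rho_i}$ from $P_1$ equals $(e^{nr^2}-1)/N$ and tends to zero. Take $\Phi=\sum_l2^{-l}\Phi_{n_l}$, using disjoint sets of Rademacher functions. Then $R_{n_l}(\Phi,\Sigma_\infty)\ge c2^{-l}n_l^{-1/4}$, which proves the assertion if $n_l$ grows fast enough. □

## 4. Concluding remarks

1. The results cover both models of [11]. The sum of $n$ independent Poisson processes with intensity $S$ is a sufficient statistic and has intensity $nS$.

2. Theorems 3.4 and 3.5 prove existence by a minimax theorem or by weak compactness. They do not provide a fast algorithm. They also use (1) at irregular functions outside $\Sigma$, so the proofs do not apply when (1) is known only on $\Sigma$.

3. Equality in (2) is settled here for $\gamma\le1/2$, which includes every case of equality with $p=1$. Equality with $\gamma>1/2$ is not treated. The logarithmic factors in the rate are not determined when $\kappa_2\le\kappa_1$.
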